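# A Short Convergence Proof for Popov's Algorithm for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai, Trinh and Vuong proved that Popov's algorithm with stepsize below $\frac1{2L}$ converges weakly for a solvable variational inequality in a Hilbert space, provided that the operator is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous. We give a short, self-contained proof of this theorem. Weak cluster points are shown to be solutions by testing pseudo-monotonicity at a single point of a feasible segment. This replaces the usual perturbation argument and Minty's lemma, and it requires pseudo-monotonicity only on the feasible set instead of on the whole space. The other ingredient is a descent inequality for a known Lyapunov function. For strongly pseudo-monotone Lipschitz operators, that inequality also yields linear convergence in the same stepsize range.

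**Mathematics Subject Classification (2010).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality; Popov's algorithm; pseudo-monotone operator; weak convergence; linear convergence.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:K\to H$ is an operator. The variational inequality $\mathrm{VI}(K,F)$ asks for a point $u^*\in K$ with
$$\langle F(u^*),w-u^*\rangle\ge 0\quad\forall w\in K. \tag{1}$$
We write $\mathrm{Sol}(K,F)$ for the set of such points.

Popov's algorithm [11] treats (1) with two projections and one new value of $F$ per iteration. For an $L$-Lipschitz operator, Popov's analysis covers stepsizes $\lambda<\frac1{3L}$; a recent exposition is given in [10]. Hsieh et al. [5] reached $\frac1{2L}$ for the averaged iterates of monotone problems. Hai, Trinh and Vuong [4, Theorem 3.1] then proved that the iterates themselves converge weakly for every $\lambda\in\,]0,\frac1{2L}[$. They assume that a solution exists, that $F$ is pseudo-monotone on all of $H$, and that $F$ is $L$-Lipschitz and sequentially weakly continuous on $K$. Our purpose is to give a simpler proof of their theorem. There are two things to do: establish a descent inequality, and show that weak cluster points are solutions.

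Our main simplification concerns the cluster points. The proof in [4] follows a technique of Vuong [14], which also appears in later work such as [13, 15]. It moves a test point $w$ to $w+\epsilon_iF(x^i)/\|F(x^i)\|^2$, where $\epsilon_i\downarrow0$ and $\{x^i\}$ is a further subsequence of the iterates, chosen to match $\{\epsilon_i\}$. One must treat zeros of $F$ separately, bound $\|F(x^i)\|$ from below, pass to the limit in the perturbed inequality, and apply Minty's lemma. Moreover, the perturbed points may leave $K$, so assumptions on $F$ outside $K$ are needed. Proposition 3.2 below avoids all of these steps by using one fixed point of a segment in $K$. Moving along a segment is a classical idea: it underlies Minty's lemma (see [7]) and is used for generalized monotone operators in [3]. We apply it directly to the approximate solutions, and we know of no earlier convergence proof for pseudo-monotone problems that does so.

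For the descent inequality, [4] uses a Lyapunov function with two steps of memory and the weight $8\lambda^4L^4/(1+4\lambda^2L^2)$, together with a tuned Young inequality and an auxiliary recursion. We use an unweighted sum of two squares. This part is not new in substance. The computation comes from the analysis of optimistic mirror descent [12], and Wei et al. [16, Lemma 1] give a weighted version for $\lambda\le\frac1{8L}$. Greenberg and Loizou [2] use exactly the unweighted function in $\mathbb R^d$, in an analysis that covers averaged iterates of monotone problems and linear convergence for strongly monotone ones. We prove the inequality in full and state it at every point of $K$, so that it also supplies the hypothesis of Proposition 3.2.

Section 2 collects the definitions and textbook facts that we use. Section 3 proves the weak convergence theorem, with $F$ defined and pseudo-monotone only on $K$. Section 4 recovers the linear convergence theorem of [4], and Section 5 concludes.

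## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Given $L,\gamma>0$, we say that $F$ is

- *$L$-Lipschitz continuous on $K$* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in K$;
- *sequentially weakly continuous on $K$* if $F(x^n)\rightharpoonup F(x)$ whenever $x^n\rightharpoonup x$ in $K$;
- *pseudo-monotone on $K$* if, for $x,y\in K$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$;
- *$\gamma$-strongly pseudo-monotone on $K$* if the same inequality implies $\langle F(x),x-y\rangle\ge\gamma\|x-y\|^2$.

The following facts can be found in [1]. A closed convex set contains the weak limits of its sequences. Every bounded sequence has a weak cluster point (a weak limit of a subsequence), and it converges weakly if it has only one. The metric projection $P_K$ is nonexpansive, and $P_K(x)$ is the unique point $p\in K$ such that
$$\langle x-p,y-p\rangle\le0\quad\forall y\in K. \tag{2}$$
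Since $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, inequality (2) for $x^+=P_K(x-g)$ reads
$$\|x^+-y\|^2+\|x^+-x\|^2\le\|x-y\|^2+2\langle g,y-x^+\rangle\quad\forall y\in K. \tag{3}$$

## 3 Convergence Analysis

**Popov's Algorithm**

**Data:** $u^0,v^0\in K$ and $\lambda\in\,]0,\frac1{2L}[$.

**Step $k$** ($k=0,1,\dots$): Compute
$$u^{k+1}=P_K\big(u^k-\lambda F(v^k)\big),\qquad v^{k+1}=P_K\big(u^{k+1}-\lambda F(v^k)\big).$$

The version in [4] stops when $u^{k+1}=u^k=v^k$. In that event the recursion above is constant from step $k$ on, so we can omit the stopping test.

For $k\ge1$ and $z\in K$, put
$$E_k(z):=\|u^k-z\|^2+\|u^k-v^{k-1}\|^2,\qquad D_k:=\|u^k-v^k\|^2+\|u^k-v^{k-1}\|^2.$$

**Proposition 3.1** *If $F$ is $L$-Lipschitz continuous on $K$, then for all $k\ge1$ and $z\in K$,*
$$E_{k+1}(z)+(1-4\lambda^2L^2)D_k+2\lambda\langle F(v^k),v^k-z\rangle\le E_k(z). \tag{4}$$

**Proof.** Apply (3) to $u^{k+1}=P_K(u^k-\lambda F(v^k))$ with $y=z$, and to $v^k=P_K(u^k-\lambda F(v^{k-1}))$ with $y=u^{k+1}$:
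$$\begin{aligned}
\|u^{k+1}-z\|^2+\|u^{k+1}-u^k\|^2&\le\|u^k-z\|^2+2\lambda\langle F(v^k),z-u^{k+1}\rangle,\\
\|v^k-u^{k+1}\|^2+\|v^k-u^k\|^2&\le\|u^k-u^{k+1}\|^2+2\lambda\langle F(v^{k-1}),u^{k+1}-v^k\rangle.
\end{aligned}$$
Summing these and adding $\|u^k-v^{k-1}\|^2$ to both sides gives
$$E_{k+1}(z)+D_k+2\lambda\langle F(v^k),v^k-z\rangle\le E_k(z)+2\lambda\langle F(v^k)-F(v^{k-1}),v^k-u^{k+1}\rangle.$$
As $P_K$ is nonexpansive, $\|v^k-u^{k+1}\|\le\lambda\|F(v^k)-F(v^{k-1})\|$. The last term is therefore at most
$$2\lambda^2L^2\|v^k-v^{k-1}\|^2\le4\lambda^2L^2D_k,$$
where we used $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ■

The next result does not involve the algorithm. It says that a weak limit of approximate solutions is a solution.

**Proposition 3.2** *Let $F$ be pseudo-monotone and sequentially weakly continuous on $K$. If $\{x^n\}\subset K$, $x^n\rightharpoonup p$ and*
$$\limsup_{n\to\infty}\,\langle F(x^n),x^n-w\rangle\le0\quad\forall w\in K, \tag{5}$$
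*then $p\in\mathrm{Sol}(K,F)$.*

**Proof.** We have $p\in K$. Suppose that $\langle F(p),p-w\rangle>0$ for some $w\in K$. By the weak continuity of $F$, we can fix $t\in\,]0,1[$ so small that $z:=p+t(w-p)\in K$ still satisfies $\langle F(z),p-w\rangle>0$. Then
$$\langle F(z),x^n-z\rangle\to t\langle F(z),p-w\rangle>0,$$
so pseudo-monotonicity gives $\langle F(x^n),x^n-z\rangle\ge0$ for all large $n$. For these $n$,
$$\langle F(x^n),x^n-w\rangle\ge\langle F(x^n),z-w\rangle\to(1-t)\langle F(p),p-w\rangle>0,$$
because $F(x^n)\rightharpoonup F(p)$. This contradicts (5). ■

The main theorem follows from these two propositions. It contains [4, Theorem 3.1], since an operator that is pseudo-monotone on $H$ is pseudo-monotone on $K$.

**Theorem 3.1** *Let $F:K\to H$ be pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous on $K$, and let $\mathrm{Sol}(K,F)\neq\emptyset$. For all $u^0,v^0\in K$ and $\lambda\in\,]0,\frac1{2L}[$, the sequences $\{u^k\}$ and $\{v^k\}$ of Popov's Algorithm converge weakly to the same solution of $\mathrm{VI}(K,F)$.*

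**Proof.** Let $u^*$ be any solution. By (1) and pseudo-monotonicity, $\langle F(v^k),v^k-u^*\rangle\ge0$, so (4) gives
$$E_{k+1}(u^*)+(1-4\lambda^2L^2)D_k\le E_k(u^*).$$
Since $4\lambda^2L^2<1$, the nonnegative sequence $\{E_k(u^*)\}$ is nonincreasing and converges. Hence $\{u^k\}$ is bounded and $D_k\to0$. In particular $u^k-v^k\to0$ and $u^{k+1}-v^k\to0$, and so $u^k-u^{k+1}\to0$.

Expanding the squares, we have
$$E_k(w)-E_k(z)=2\langle u^k,z-w\rangle+\|w\|^2-\|z\|^2\quad\forall w,z\in K. \tag{6}$$
For each $w\in K$, (4) and (6) give
$$\begin{aligned}
2\lambda\langle F(v^k),v^k-w\rangle&\le E_k(w)-E_{k+1}(w)\\
&=E_k(u^*)-E_{k+1}(u^*)+2\langle u^k-u^{k+1},u^*-w\rangle\to0.
\end{aligned}$$
Thus every subsequence of $\{v^k\}$ satisfies (5). As $u^k-v^k\to0$, Proposition 3.2 shows that every weak cluster point of $\{u^k\}$ is a solution.

We finish with Opial's argument [9]. Let $p$ and $q$ be weak cluster points of $\{u^k\}$. Both are solutions, so $\{E_k(p)\}$ and $\{E_k(q)\}$ converge. By (6), $\{\langle u^k,q-p\rangle\}$ converges too. Its limit equals both $\langle p,q-p\rangle$ and $\langle q,q-p\rangle$, whence $p=q$. Therefore $\{u^k\}$ converges weakly to a solution, and $\{v^k\}$ has the same weak limit. ■

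Two variants noted in [4, Remarks 3.3 and 3.4] follow from the same proof.

**Remark 3.1** The modified algorithm of Malitsky and Semenov [8] computes, for $k\ge1$, the point $u^{k+1}$ by projecting $u^k-\lambda F(v^k)$ onto
$$H_k:=\{y\in H:\langle u^k-\lambda F(v^{k-1})-v^k,y-v^k\rangle\le0\}.$$
By (2), $K\subset H_k$ and $v^k=P_{H_k}(u^k-\lambda F(v^{k-1}))$. The proof of Proposition 3.1 therefore applies with $P_{H_k}$ in place of $P_K$. The proof of Theorem 3.1 does not use $u^k\in K$, so the theorem holds for this algorithm as well.

**Remark 3.2** Suppose that $F$ is monotone on $K$, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$. Then weak continuity can be dropped from Theorem 3.1. Indeed, Lipschitz continuity suffices to choose $z$ in the proof of Proposition 3.2, and then
$$\langle F(x^n),x^n-z\rangle\ge\langle F(z),x^n-z\rangle\to t\langle F(z),p-w\rangle>0$$
contradicts (5) at the point $z$.

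## 4 Linear Convergence Analysis

For strongly pseudo-monotone operators, linear convergence is proved in [4, Theorem 4.1] by means of a separate error bound. It also follows directly from (4). A contraction estimate for the same Lyapunov function appears in [2, Theorem 3.6], for strongly monotone operators in $\mathbb R^d$ and a smaller stepsize range.

**Theorem 4.1** *Let $F$ be $\gamma$-strongly pseudo-monotone and $L$-Lipschitz continuous on $K$, let $u^*\in\mathrm{Sol}(K,F)$, and let $\lambda\in\,]0,\frac1{2L}[$. Set*
$$\rho:=\min\Big\{\lambda\gamma,\ \frac{1-4\lambda^2L^2}{2}\Big\}\in\,\Big]0,\frac12\Big[.$$
*Then the iterates of Popov's Algorithm satisfy*
$$\|u^k-u^*\|^2\le E_k(u^*)\le(1-\rho)^{k-1}E_1(u^*)\quad\forall k\ge1.$$

**Proof.** By (1) and strong pseudo-monotonicity, $\langle F(v^k),v^k-u^*\rangle\ge\gamma\|v^k-u^*\|^2$. Hence (4) gives
$$E_k(u^*)-E_{k+1}(u^*)\ge2\rho\big(\|v^k-u^*\|^2+D_k\big)\ge\rho E_k(u^*),$$
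where the last step uses $\|u^k-u^*\|^2\le2\|u^k-v^k\|^2+2\|v^k-u^*\|^2$. The claim follows by induction. ■

## 5 Conclusion

The weak convergence theorem of [4] reduces to the descent inequality (4), one application of pseudo-monotonicity on a feasible segment, and Opial's argument. The proof covers the whole range $0<\lambda<\frac1{2L}$ and never evaluates $F$ outside $K$. For pseudo-monotone, sequentially weakly continuous operators, Proposition 3.2 can replace the perturbation argument in the analysis of any method that produces feasible points satisfying (5). The optimality of the bound $\frac1{2L}$ is not addressed here.
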